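# Near Enough to the Truth: When Minimizing Errors Requires Ockham's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly showed that when each world has a unique correct answer and retractions have an ordinal bound, the convergent methods that minimize errors are those that follow Ockham's razor. I determine how far this extends when several answers may be correct, success means being correct from some stage on, and bounds are ordinary ordinals. The equivalence holds for a given standard of correctness just in case no set of correct answers includes an infinite Helly-independent set. So it holds for uniform approximation of continuous curves. It fails for $L^p$ approximation whenever $1\le p<\infty$: for each ordinal $\alpha\ge1$, I construct a problem in which one solution errs at most once, while every Ockham solution needs error bound $\omega\cdot\alpha$. The razor catches up if it is allowed a looser tolerance than its rivals. Any factor above 1 suffices in normed spaces. In metric spaces the factor 2 suffices and cannot in general be lowered.

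## 1 Ockham's Razor and Approximate Truth

Why prefer the simplest theory, when the world may well be complex? Kelly (2002) answers that the preference is forced on anyone who wants to reach the truth at least cost. He proves this twice, once for retractions and once for errors. The second argument matters especially to the realist, since one can shrug off changes of mind more easily than false beliefs. It also gives the tighter result: a convergent method minimizes errors if and only if it obeys the razor. The two arguments are linked by an exact law. A problem that requires $\alpha$ retractions requires $\omega\cdot\alpha$ errors.

These results assume that each world makes exactly one answer correct. Few realists ask for that much. They hope that our theories will eventually be *near* the truth, and many theories can be near the truth at once. Does the argument survive the more modest aim?

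Something new can happen, for a method may now be right from some stage onward without ever settling on a theory. Nature punishes a settled method by waiting until it has repeated its answer many times and then making that answer wrong. A method that keeps moving may be harder to catch. I will show that whether it is harder to catch depends on a Helly-type property of the space of answers. Where the property holds, Kelly's equivalence holds in every problem with an ordinal retraction bound. Where the property fails, the equivalence fails in some such problem. Under least-squares approximation, minimizing errors can even *require* violating the razor.

The efficiency argument goes back to Schulte (1999), and its ordinal bounds come from Freivalds and Smith (1993). It has since been developed for language learning (Luo and Schulte 2006), for other comparisons of cost (Kelly 2004, 2007; Genin and Kelly 2019), and for random methods (Kelly and Mayo-Wilson 2010). In these treatments the goal is still a unique true answer. Success without settling, and correctness up to exceptions, are familiar in inductive inference (Case and Smith 1983).

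The closest recent work concerns language generation, where many outputs are correct and mistakes go unobserved. Kleinberg, Peale and Reingold (2026) separate the number of mistakes from the time of the last one, and Li, Raman and Tewari (2026) separate finite-horizon from uniform mistake bounds. Helly numbers also govern proper learning (Bousquet et al. 2020). I know of no earlier result that locates the limits of Kelly's error theorem for overlapping answers.

## 2 The Main Results

A **standard** consists of a set $X$ of answers and a nonempty family $\mathcal K$ of nonempty subsets of $X$. A **problem** over the standard is a nonempty set $W$ of worlds. Each world $w$ has an infinite input stream and a set $K_w\in\mathcal K$ of **correct** answers. Exact truth is the standard in which $\mathcal K$ consists of the singletons. For approximate truth at **tolerance** $\varepsilon>0$, the set $X$ is a metric space, each world has a true theory $y_w\in X$, and $K_w$ is the closed ball of radius $\varepsilon$ around $y_w$.

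A **node** is a finite initial segment of some world's stream. A **method** outputs an answer or '?' at each node. It is a **solution** if, in each world, it outputs correct answers at all sufficiently late stages. A solution **stabilizes** if its outputs are eventually constant in each world. Under exact truth every solution stabilizes.

Each node $\sigma$ has a retraction complexity $r(\sigma)$, an error complexity $e(\sigma)$, and a rank $s(\sigma)$. The rank is the supremum of the simplicity degrees of the worlds compatible with $\sigma$. These quantities are ordinals or $\infty$, and I omit the argument at the empty node. A problem is **ranked** if $s<\infty$. A solution is **efficient** for a cost if it meets the least possible ordinal bound at every node. It is **Ockham** if each answer it outputs is correct in all the simplest worlds compatible with the inputs so far. Sections 4 and 5 give the exact definitions.

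The first proposition records what carries over to every standard. Its proof adapts known rank arguments (Kelly 2002; Luo and Schulte 2006; de Brecht 2014). All six main propositions are proved in Appendix I.

**Proposition 1** *In every problem, $r(\sigma)=s(\sigma)$ at each node. If the problem is ranked, then:*

1. *retraction-efficient solutions exist, and all of them are Ockham;*
2. *every Ockham solution has error bound $\omega\cdot s(\sigma)$ at each $\sigma$;*
3. *no stabilizing solution has a smaller error bound at any node, and a stabilizing solution that has this bound at every node is Ockham.*

So only a method that does not settle can beat the razor. To see when one can, call a finite sequence of answers **dependent** if some answer belongs to every member of $\mathcal K$ that misses at most one term of the sequence. Such an answer is safe to adopt if you know that at most one of the terms is wrong. A standard is **tame** if every infinite sequence drawn from a single member of $\mathcal K$ has a dependent initial segment. It is **proper** if no member of $\mathcal K$ includes all the others.

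**Proposition 2** *For every standard, the first three statements below are equivalent and imply the fourth. For a proper standard, all four are equivalent.*

1. *The standard is tame.*
2. *In every problem over it, $e(\sigma)=\omega\cdot r(\sigma)$ at each node, where $\omega\cdot\infty=\infty$.*
3. *In every ranked problem over it, each Ockham solution is error-efficient.*
4. *In every ranked problem over it, each error-efficient solution is Ockham.*

Dependence is Helly dependence in the convexity generated by $\mathcal K$ (cf. van de Vel 1993). A sequence with a repeated term is dependent, and adding terms preserves dependence. So tameness says that no member of $\mathcal K$ includes an infinite set all of whose finite subsets are Helly-independent. Many familiar standards pass this test.

**Proposition 3** *The following standards are tame:*

1. *exact truth;*
2. *any family of nonempty convex subsets of $X=\mathbb R^d$;*
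3. *approximation of continuous curves on $[0,1]$ in the uniform norm;*
4. *approximation of subsets of a fixed domain with at most $a$ misclassified points, for fixed finite $a$.*

Now keep the curves of part 3 and change only the norm. Say that a method **costs** $\alpha$ if $\alpha$ is its least error bound at the empty node.

**Proposition 4** *Let $1\le p<\infty$, let $\varepsilon>0$, and let $\alpha\ge1$ be an ordinal. There is a problem about continuous curves on $[0,1]$, judged in the $L^p$ norm at tolerance $\varepsilon$, such that:*

1. *$r=s=\alpha$, but $e=1$;*
2. *some error-efficient solution outputs polynomials that converge uniformly, in each world, to a correct answer;*
3. *every Ockham solution costs exactly $\omega\cdot\alpha$, so every error-efficient solution violates the razor.*

*Each true curve is a polynomial, every stream of inputs is possible, and the set of inputs is countable if $\alpha$ is.*

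The gap could not be wider. An Ockham solution never costs more than $\omega\cdot s$, and a problem with $s>0$ has no error-free solution. The efficient method is also convergent in the ordinary sense of analysis. It merely need not become constant.

The example does depend on enforcing the tolerance exactly. How much leniency would save the razor? In the next statement, subscripts indicate the tolerance at which the same worlds, streams and true theories are judged.

**Proposition 5** *In every problem over a metric space, $\omega\cdot s_{2\varepsilon}(\sigma)\le e_\varepsilon(\sigma)$. Over a normed space, $\omega\cdot s_{\lambda\varepsilon}(\sigma)\le e_\varepsilon(\sigma)$ for every $\lambda>1$.*

By proposition 1, Ockham solutions at the looser tolerance therefore match any ordinal error bound achievable at the stricter one. The factor 2 is sharp, even for a very ordinary metric. A **classifier** is a measurable function from $[0,1]$ to $\{-1,1\}$, up to null sets. The distance between two classifiers is the measure of the set on which they disagree.

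**Proposition 6** *Let $0<\varepsilon\le1/2$, let $1\le\lambda<2$, and let $\alpha\ge1$ be an ordinal. There is a problem about classifiers such that:*

1. *at tolerance $\varepsilon$, some solution commits at most $16/(2-\lambda)^2$ errors in each world;*
2. *at tolerance $\lambda\varepsilon$, the rank is $\alpha$, and no solution that is Ockham or stabilizing has an error bound below $\omega\cdot\alpha$ at the empty node.*

## 3 How to Avoid Errors by Not Settling

Three examples convey the ideas behind the proofs.

**The mole.** A mole lives under one of infinitely many hills, numbered $0,1,2,\dots$. It moves at most $n\ge1$ times, always in plain view. You must name a hill that is *not* its final home. If you settle on a hill, Nature can wait as long as she likes and then move the mole there, and she can do so $n$ times. A stabilizing method therefore costs at least $\omega\cdot n$. But if you name hill $t$ at stage $t$, ignoring the mole entirely, you err at most once.

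**Pooling one's guesses.** Why does that trick fail for estimating a real number to within $\varepsilon$? Suppose a method errs at most once. After it has made three guesses, take their median. The median is correct in every world still possible, so you could have settled on it with no risk at all. In a tame standard, every finite error guarantee can be converted in this way into a single safe answer. The mole's hills cannot be pooled.

**Pinning the razor down.** In the mole problem you can obey the razor for free, by keeping silent whenever you were about to name the occupied hill. Proposition 4 needs more. At certain nodes, the balls belonging to the simplest worlds will have exactly one curve in common, which I call the *anchor*. An Ockham method must repeat the anchor, and Nature can later make it wrong.

The efficient method approaches the anchor from a new direction at each stage. Its guesses are so independent that any curve other than the anchor can be excluded by a ball containing the anchor and all but one of the guesses. Those are the balls that pin the razor down.

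## 4 Efficiency Defined

Let $[\sigma]$ be the set of worlds whose streams extend $\sigma$. In the **subproblem** at $\sigma$, only these worlds matter, and costs are counted from the output at $\sigma$ onward. A **retraction** occurs when an answer is followed by a different output. An **error** in $w$ is an output of an answer outside $K_w$. The output '?' is never an error.

A method has **retraction bound** $\alpha$ at $\sigma$ if there is an ordinal counter on the nodes extending $\sigma$ that starts at $\alpha$, never rises, and falls at each retraction.

Errors cannot be observed when they occur, so Kelly lets an accountant pay for them in lump sums. The accountant assigns an ordinal balance $a(\tau)$ to each node $\tau$ extending $\sigma$. On passing from $\tau$ to an immediate successor $\tau'$, she withdraws a natural number $u(\tau')$, subject to
$$a(\tau')+u(\tau')\le a(\tau).$$
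A method has **error bound** $\alpha$ at $\sigma$ if some accountant with $a(\sigma)=\alpha$ withdraws, in each world of $[\sigma]$, a total at least as large as the number of errors committed there. For finite $k$, having error bound $k$ just means erring at most $k$ times in each world. The bound $\omega\cdot n$ permits $n$ withdrawals of arbitrary size.

Let $r(\sigma)$ and $e(\sigma)$ be the least retraction and error bounds achieved by solutions of the subproblem at $\sigma$, or $\infty$ if there is no such bound. A solution is **retraction-efficient** if it has retraction bound $r(\sigma)<\infty$ at every $\sigma$. It is **error-efficient** if it has error bound $e(\sigma)<\infty$ at every $\sigma$.

## 5 Simplicity and the Razor Defined

Let $W_0=W$, and take intersections at limit ordinals. Obtain $W_{\beta+1}$ from $W_\beta$ by removing each world that has a node $\tau$ such that a single answer is correct throughout $W_\beta\cap[\tau]$. The **simplicity degree** $s(w)$ is the $\beta$ for which $w\in W_\beta\setminus W_{\beta+1}$, or $\infty$ if there is none. As in Kelly's account, higher degrees are simpler. In the mole problem, the degree of a world is the number of moves that the mole leaves unused.

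Put $s(\sigma)=\sup\{s(w):w\in[\sigma]\}$. A world $w\in[\sigma]$ is **simplest** at $\sigma$ if $s(w)=s(\sigma)$. A method is **Ockham** if every answer that it outputs at a node is correct in every world simplest at that node.

If $\tau$ witnesses the removal of $w$ from $W_\beta$, then it witnesses the removal of every world in $W_\beta\cap[\tau]$. Hence:

> (∗) If $s(w)<\infty$, then at all sufficiently late nodes of $w$, the world $w$ is simplest and some answer is correct in all the simplest worlds.

Kelly also inserts an extra number just below each limit ordinal and requires accountants to be "stingy", in order to constrain methods further at limit levels. I omit both refinements, so the razor used here corresponds to his clause (o1). Under exact truth and finite rank, the degrees and the razor are exactly his. The counterexamples in propositions 2, 4 and 6 occur already at rank 1.

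## 6 Scope of the Results

One might weaken the razor so that an answer need only be correct in *some* simplest world. That principle is never costly. In a ranked problem, replacing a solution's offending outputs with '?' adds no errors and, by (∗), leaves a solution. Propositions 4 and 6 concern Kelly's stronger requirement. Their inputs are also signals designed for the purpose, as his framework permits. I make no claim about any particular scheme for measuring curves.

Tameness does not preserve Kelly's sufficient condition for efficient solvability, namely that some solution can detect in the limit when the presupposition is false. Let every binary stream be possible, so that there is nothing to detect. Let the true value be $-1$ if the stream is eventually 0. Let it be $1+2^{-j}$ if the stream ends in an infinite run of 1s beginning at position $j\ge1$, and let it be 0 otherwise. At tolerance 1, one solves the problem by saying $2^{-j}$ during a run of 1s that began at $j$, and 0 at other times. But at no node is any answer correct in all compatible worlds, so $s=\infty$. By propositions 1, 2 and 3, also $r=e=\infty$.

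Finally, proposition 2 says when the equivalence fails, but not how badly. I do not know whether every normed space that is not tame admits gaps as large as those of proposition 4.

## 8 Appendix I: Proofs of Main Propositions

Propositions 7 to 11 are lemmas. They are proved in Appendix II, independently of this appendix.

**Proof of proposition 1.** Suppose that $s(\sigma)<\infty$. Define a method on the subproblem at $\sigma$ as follows. If the previous output was an answer and the rank has not just fallen, repeat it. Otherwise, output an answer correct in all the simplest worlds if there is one, and '?' if there is not.

While the rank is constant, the set of simplest worlds can only shrink, so the method is Ockham. By (∗) it is a solution. It retracts only when the rank falls, so the rank serves as a counter. Hence $r(\sigma)\le s(\sigma)$.

Conversely, let a solution $M$ have a retraction counter starting at $\sigma$, and let $b(w)$ be the counter's final value in $w$. Choose a node $\tau$ of $w$ at which this value has been reached and $M$ outputs an answer $z$. In any $v\in[\tau]$ with $b(v)\ge b(w)$, the answer $z$ is never retracted, so it is correct. By proposition 7, $s(w)\le b(w)$ for all $w\in[\sigma]$. Hence $s(\sigma)\le r(\sigma)$.

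Part 1. The method defined above, started at the empty node, is retraction-efficient. Now let $M$ be any solution whose counter starts at $s(\sigma)$, and let $w$ be simplest at $\sigma$. Since $b(w)\ge s(w)=s(\sigma)$, the counter never falls in $w$. So any answer output at $\sigma$ is kept forever in $w$, and is correct there.

Part 2. Let the balance at $\tau$ be $\omega\cdot s(\tau)$. Whenever the rank falls on arrival at $\tau$, withdraw the length of $\tau$. This is legal, since $\omega\cdot\beta+n<\omega\cdot(\beta+1)$ for finite $n$. An Ockham method errs in $w$ only at nodes of rank greater than $s(w)$. By (∗), all these nodes precede the last fall in rank, so the last withdrawal covers all the errors. This argument uses only $s(\sigma)<\infty$, so $e(\sigma)\le\omega\cdot s(\sigma)$ holds in every problem.

Part 3. Given a stabilizing solution, a world $w\in[\sigma]$ and a number $k$, choose a node $\tau$ of $w$ by which the final answer has been output $k+1$ times from $\sigma$ on. That answer is correct in each world of $[\tau]$ with at most $k$ errors. Apply proposition 9. ⊣

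**Proof of proposition 2.** Suppose the standard is tame. Let $M$ solve the subproblem at $\sigma$, and fix $w\in[\sigma]$ and $k$. The late outputs of $M$ in $w$ form an infinite sequence in $K_w$. Apply proposition 10 to obtain $n$ and $z$, and let $\tau$ be the node at which the $n$th term is output. Then $z$ is correct in each world of $[\tau]$ in which $M$ errs at most $k$ times.

So proposition 9 applies to every solution of every subproblem. It gives $e(\sigma)\ge\omega\cdot s(\sigma)$. With proposition 1 and the upper bound in its proof, this yields statements 2 and 3. The last clause of proposition 9 then yields statement 4.

For the converses, suppose that $x_0,x_1,\dots\in K_*\in\mathcal K$ has no dependent initial segment. Let $\mathcal K_n$ consist of the members of $\mathcal K$ that miss at most one of $x_0,\dots,x_n$. Then $\bigcap\mathcal K_n=\emptyset$, and in particular $\bigcap\mathcal K=\emptyset$.

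A **comb** is determined by a set $K\in\mathcal K$ and subfamilies $\mathcal L_n\subseteq\mathcal K$, each with empty intersection. Its *main world* presents blanks forever and has correct set $K$. For each $n\ge0$ and $L\in\mathcal L_n$, it has a *side world* with correct set $L$, which presents $n$ blanks, then the name of $L$, and then blanks forever. The side worlds have degree 0 and the main world has degree 1. Each method described below outputs a fixed member of $L$ once $L$ has been named.

Let $P_*$ be the comb given by $K_*$ and the families $\mathcal K_n$. The method $M_*$ that outputs $x_n$ after $n$ blanks errs at most once in each world. Any answer given at an all-blank node is wrong in some side world, so $e(\sigma)=1$ at all such nodes. Since $r=1$, statement 2 fails. The method that outputs $x_0$ at all such nodes is an Ockham solution that stabilizes. It costs $\omega$ by proposition 1, so statement 3 fails.

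Now assume that the standard is proper. Let $Q(K)$ be the comb with main set $K$ and $\mathcal L_n=\mathcal K$ for all $n$. Let $k$ be the least number such that some infinite sequence of answers has at most $k$ terms outside each member of $\mathcal K$. Put $k=\infty$ if there is no such number.

From any all-blank node $\sigma$ of $Q(K)$, a solution outputs an infinite sequence of answers in the main world. If $L\in\mathcal K$ misses $j$ of these answers, then the solution errs at least $j$ times in a side world that names $L$ late enough. Hence $e(\sigma)\ge k$ if $k$ is finite, and $e(\sigma)\ge\omega$ otherwise.

Case A: $k$ is finite. Let $z_0,z_1,\dots$ witness this, and choose $K\in\mathcal K$ with $z_0\notin K$. In $Q(K)$, the method that outputs $z_n$ after $n$ blanks errs at most $k$ times in each world, so it is an error-efficient solution. Its first output violates the razor.

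Case B: $k=\infty$. By properness, choose $K\in\mathcal K$ and $z\in K\setminus K_*$. Form a problem whose first input announces either $P_*$ or $Q(K)$, after which that comb is presented. Both main worlds are simplest at the empty node. Output $z$ there and at the all-blank nodes of $Q(K)$, and follow $M_*$ in $P_*$.

This solution has the optimal bound 1 at the all-blank nodes of $P_*$, the optimal bound $\omega$ at those of $Q(K)$, and bound 0 after a name appears. At the empty node $e\ge\omega$, and the solution achieves $\omega$: withdraw 2 if $P_*$ is announced, and otherwise pay for all earlier stages when a name appears. So it is error-efficient. But $z\notin K_*$, so it is not Ockham.

In both cases statement 4 fails. ⊣

**Proof of proposition 3.** Part 1. A sequence drawn from a singleton repeats a term.

Part 2. By Radon's theorem, any $d+2$ points of $\mathbb R^d$ can be split into two groups whose convex hulls share a point $z$. A convex set missing at most one of the points includes one of the groups, so it contains $z$.

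Part 3. The pointwise median of three continuous curves is continuous and lies pointwise between any two of them. So it belongs to each uniform ball that contains two of them.

Part 4. Let $x_1,x_2,\dots$ each differ from the set $y$ on at most $a$ points. We may assume that they are distinct. The sunflower lemma (Erdős and Rado 1960) implies that an infinite family of sets of size at most $a$ has arbitrarily large finite subfamilies in which all pairwise intersections are equal. Choose $2a+2$ of the sets $x_j\triangle y$ with common pairwise intersection $D$, and put $z=y\triangle D$. For the chosen $j$, the sets $x_j\triangle z$ are pairwise disjoint and have size at most $a$.

Suppose that $y'$ is within distance $a$ of $2a+1$ of the chosen $x_j$. Then $|y'\triangle z|\le2a$. So for one of those $j$, the set $x_j\triangle z$ is disjoint from $y'\triangle z$. Hence $|y'\triangle z|\le|y'\triangle x_j|\le a$. ⊣

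**Proof of proposition 4.** By scaling, assume that $\varepsilon=1$. I construct a scheme at tolerance 1, in the sense defined before proposition 11. All integrals are over $[0,1]$.

By Taylor's theorem, fix $C>0$ such that
$$(1-u)^p\le1-pu+pCu^2\qquad\text{for }|u|\le\tfrac12,$$
and put $\theta(h)=2C\|h\|_\infty^2$. Let $F=(x_1,\dots,x_n)$ be a sequence of polynomials, let $c$ be a polynomial, and write $h_j=x_j-c$. Call $(F,c)$ **sparse** if $0<\|h_j\|_\infty<2^{-j}$ for each $j$, and there are continuous functions $g_1,\dots,g_n$ such that
$$\int g_ih_j=\begin{cases}\theta(h_j)&i=j,\\0&i\ne j,\end{cases}\qquad\qquad G:=\sum_i\|g_i\|_\infty<\tfrac13.$$

A position is a triple $(F,c,y)$ such that $(F,c)$ is sparse, $y$ is a polynomial, $\|y-c\|_p<1$, and $\|y-x_j\|_p<1$ for all but at most one $j$. Thus $((),0,0)$ is a position.

The following observation is used twice.

> (†) If $(F,c)$ is sparse, $h\ne0$ is continuous, and $\int g_ih=0$ for all $i$, then some continuous $f$ has $\int fh=1$ and $\int fh_j=0$ for all $j$.

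Indeed, the conditions on the $g_i$ imply that $h$ is outside the span of the $h_j$. Take $f$ to be a suitable multiple of the component of $h$ orthogonal to that span in $L^2$.

*Condition S1.* The polynomials form an infinite-dimensional space, so some polynomial $h\ne0$ has $\int g_ih=0$ for all $i$. Take $f$ from (†), and for $\eta>0$ put
$$x_{n+1}=c+\eta h,\qquad g_{n+1}=\eta\,\theta(h)f.$$
Then $\int g_{n+1}\,\eta h=\eta^2\theta(h)=\theta(\eta h)$, and the new cross terms vanish. For small $\eta$ we also have $\|\eta h\|_\infty<2^{-n-1}$, $G+\|g_{n+1}\|_\infty<1/3$, and $\|y-x_{n+1}\|_p<1$. So appending $x_{n+1}$ gives a position.

*Condition S2.* Let $q\ne c$ be continuous, and put $h=q-c$. The first step is to find a continuous $\mu$ such that
$$\|\mu\|_\infty\le1,\qquad\int\mu h<0,\qquad\int\mu h_j=\theta(h_j)\ \text{ for all but at most one }j.\tag{1}$$

Case A: $\int g_ih=0$ for all $i$. Take $f$ from (†), and let $\mu=\sum_jg_j-\eta f$ for small $\eta>0$.

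Case B: some $\int g_ih\ne0$. Choose $i$ to maximize $|\int g_ih|/\|g_i\|_\infty$, and let $m>0$ be the maximum. Put
$$\mu=\sum_jg_j-2G\operatorname{sgn}\Big(\int g_ih\Big)\frac{g_i}{\|g_i\|_\infty}.$$
Then $\|\mu\|_\infty\le3G<1$ and $\int\mu h\le Gm-2Gm<0$. Also $\int\mu h_j=\theta(h_j)$ for $j\ne i$. This establishes (1).

Next, divide $[0,1]$ into $N$ equal intervals. Since $|\mu|\le1$, there is a function $\nu$ with values in $\{-1,1\}$ that has the same integral as $\mu$ on each interval. For each continuous $\varphi$, uniform continuity gives $\int\nu\varphi\to\int\mu\varphi$ as $N\to\infty$. So for large $N$ we have $\int\nu h<0$, and $\int\nu h_j>C\|h_j\|_\infty^2$ for all but at most one $j$. For those $j$,
$$\|\nu-h_j\|_p^p=\int(1-\nu h_j)^p\le1-p\int\nu h_j+pC\|h_j\|_\infty^2<1.$$
On the other hand,
$$\|\nu-h\|_p\ge\|\nu-h\|_1\ge\int\nu(\nu-h)=1-\int\nu h>1.$$

These finitely many strict norm inequalities persist on an open $L^p$ neighborhood of $\nu$. Since $\|\nu\|_p=1$, the neighborhood meets the open unit ball. Polynomials are dense in $L^p$, so it contains a polynomial $\pi$ with $\|\pi\|_p<1$. Then $y'=c+\pi$ makes $(F,c,y')$ a position, and $\|y'-q\|_p>1$.

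*Condition S3.* Let $c'=c+\eta$ for a constant $\eta>0$, so that $h_j$ becomes $h_j-\eta$. Let $A(\eta)$ be the matrix with entries $\int g_i\cdot(h_j-\eta)$, and let $D(\eta)$ be the diagonal matrix with entries $\theta(h_j-\eta)$. Both are continuous in $\eta$, and $A(0)=D(0)$ is invertible. For small $\eta$, apply $D(\eta)A(\eta)^{-1}$ to the column $(g_i)$. The resulting functions have the required integrals against the $h_j-\eta$, and they tend uniformly to the $g_i$ as $\eta\to0$. The remaining conditions are strict inequalities, so $(F,c',y)$ is a position for small $\eta$.

Now apply proposition 11. It gives a problem with $s=\alpha$ in which no Ockham solution costs less than $\omega\cdot\alpha$. By proposition 1, $r=\alpha$ and each Ockham solution costs exactly $\omega\cdot\alpha$. By part 3 of proposition 11 and the definition of a position, the method $M$ errs at most once in each world. Its $j$th output is uniformly within $2^{-j}$ of the world's final anchor, which is a correct answer.

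Modify $M$ to output the anchor at nodes of rank 0. This adds no errors and preserves uniform convergence. The modified method has error bound 0 at nodes of rank 0, and bound 1 elsewhere. If $s(\sigma)>0$, choose $w\in[\sigma]$ with $s(w)>0$. Every solution of the subproblem outputs an answer at some node $\tau$ of $w$, and that answer is wrong somewhere in $[\tau]$, since $w\in W_1$. So $e(\sigma)=1$, and the modified method is error-efficient.

The final claims follow from the construction and the separability of the space of curves. ⊣

**Proof of proposition 5.** Let $M$ solve the subproblem at $\sigma$ at tolerance $\varepsilon$. Fix $w\in[\sigma]$ and $k$. For $N>k$, choose a node $\tau$ of $w$ by which $M$ has output, from $\sigma$ on, $N$ answers within $\varepsilon$ of $y_w$.

Suppose that $M$ errs at most $k$ times in $v\in[\tau]$. Then one of these $N$ answers is within $\varepsilon$ of $y_v$, so $y_w$ is within $2\varepsilon$ of $y_v$. Thus proposition 9 applies at tolerance $2\varepsilon$, with $z=y_w$.

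It follows also that all $N$ answers are within $3\varepsilon$ of $y_v$, and all but $k$ of them are within $\varepsilon$. In a normed space, their mean is therefore within $(1+2k/N)\varepsilon$ of $y_v$. Take $N$ so large that $1+2k/N\le\lambda$, and apply proposition 9 with the mean as $z$. ⊣

**Proof of proposition 6.** Put $t=\lambda\varepsilon$ and $m=(2+\lambda)\varepsilon/2$, so that $t<m<2\varepsilon\le1$. Let $R=[0,m]$, and let $Y$ be the set of classifiers equal to 1 outside $R$. Let $x_j\in Y$ alternate in sign on $2^j$ equal subintervals of $R$. These Rademacher functions are orthonormal for normalized Lebesgue measure on $R$.

For $y\in Y$, put $\rho_j=\frac1m\int_Ryx_j$. Then $d(y,x_j)=m(1-\rho_j)/2$, which exceeds $\varepsilon$ only if
$$\rho_j<-\frac{2-\lambda}{2+\lambda}.$$
By Bessel's inequality, $\sum_j\rho_j^2\le1$. So $d(y,x_j)>\varepsilon$ for at most $16/(2-\lambda)^2$ indices $j$.

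Let the positions be the triples $(F,c,y)$ such that $F$ is a finite initial segment of $(x_1,x_2,\dots)$, both $c$ and $y$ lie in $Y$, and $d(c,y)\le t$. Condition S1 is immediate. For S3, take $(F,c',c')$ with any $c'\ne c$ in $Y$.

For S2, let $D$ be the set on which $q$ and $c$ disagree, so that its measure $|D|$ is positive. Obtain $y'$ by reversing the sign of $c$ on a subset of $R\setminus D$ of measure $\min(t,|R\setminus D|)$. Then $y'\in Y$ and $d(c,y')\le t$, while
$$d(q,y')=\min(|D|+t,\ |D\cup R|)>t.$$

So the positions form a scheme at tolerance $t$. In the problem supplied by proposition 11, each true theory lies in $Y$ and the method $M$ outputs $x_1,x_2,\dots$. This gives part 1. Part 2 follows from proposition 11 and part 3 of proposition 1. ⊣

## 9 Appendix II: Lemmas

**Proposition 7 (rank lemma)** *Let $b$ assign ordinals to the worlds of $[\sigma]$. Suppose that for each $w\in[\sigma]$ there are a node $\tau$ of $w$ extending $\sigma$ and an answer correct in all $v\in[\tau]$ with $b(v)\ge b(w)$. Then $s(w)\le b(w)$ for all $w\in[\sigma]$.*

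Argue by induction on $\beta=b(w)$. A world $v\in[\tau]$ with $b(v)<\beta$ has $s(v)<\beta$, so it is not in $W_\beta$. Hence the given answer is correct throughout $W_\beta\cap[\tau]$, and $w\notin W_{\beta+1}$. ⊣

**Proposition 8 (accounting lemma)** *Suppose that $M$ has error bound $\alpha$ at $\sigma$. Then one can assign to each $w\in[\sigma]$ an ordinal $b(w)$ with $\omega\cdot b(w)\le\alpha$, so that:*

1. *for each $w$, there are a node $\tau$ of $w$ extending $\sigma$ and a number $k$ such that $M$ errs at most $k$ times in each $v\in[\tau]$ with $b(v)\ge b(w)$;*
2. *if $\omega\cdot b(w)=\alpha$, then $M$ does not err in $w$.*

*Errors are counted from $\sigma$ on.*

The balance is eventually constant in $w$. Write its final value as $\omega\cdot b(w)+j$ with $j$ finite. Let $\tau$ be a node of $w$ at which this value has been reached, and let $U$ be the total withdrawn by then. If $v\in[\tau]$ and $b(v)\ge b(w)$, then the balance in $v$ never falls below $\omega\cdot b(w)$, so at most $j$ further units are withdrawn. Take $k=U+j$.

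If $\omega\cdot b(w)=\alpha$, then the balance never falls in $w$. So nothing is withdrawn there, and there are no errors. ⊣

**Proposition 9 (pooling lemma)** *Let $P$ and $P'$ be problems with the same worlds and streams, possibly with $P'=P$, and let $s'$ be the rank in $P'$. Let $M$ have error bound $\alpha$ at $\sigma$ in $P$. Suppose that for each $w\in[\sigma]$ and each $k$, there are a node $\tau$ of $w$ extending $\sigma$ and an answer $z$ that is correct, according to $P'$, in every $v\in[\tau]$ in which $M$ errs at most $k$ times.*

*Then $\omega\cdot s'(\sigma)\le\alpha$. If equality holds, $M$ does not err in any world that is simplest at $\sigma$ in $P'$. Errors are counted in $P$, from $\sigma$ on.*

Take $b$ from proposition 8. Given $w$, use the number $k$ supplied there in the present hypothesis, and take the longer of the two nodes. This verifies the hypothesis of proposition 7 in $P'$. So
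$$\omega\cdot s'(w)\le\omega\cdot b(w)\le\alpha$$
for all $w\in[\sigma]$. Since $\beta\mapsto\omega\cdot\beta$ preserves suprema, $\omega\cdot s'(\sigma)\le\alpha$. If equality holds and $s'(w)=s'(\sigma)$, then $\omega\cdot b(w)=\alpha$, so $M$ does not err in $w$. ⊣

**Proposition 10 (iteration lemma)** *Suppose that the standard is tame. For each infinite sequence in a member $K_0$ of $\mathcal K$ and each $k$, there are $n$ and $z$ such that $z$ belongs to every member of $\mathcal K$ that misses at most $k$ of the first $n$ terms.*

The idea is that of iterated Radon points (Clarkson et al. 1996). For $k\le1$, the claim follows from tameness. Assume it for $k$. Applying it repeatedly, cut the sequence into consecutive finite blocks, and choose $z_i$ in every member of $\mathcal K$ that misses at most $k$ terms of block $i$. Each $z_i$ lies in $K_0$. By tameness, some $(z_1,\dots,z_m)$ is dependent, with witness $z$.

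Suppose that $K\in\mathcal K$ misses at most $k+1$ terms in the first $m$ blocks together. Then it misses more than $k$ terms in at most one block. So it misses at most one of $z_1,\dots,z_m$, and it contains $z$. ⊣

For the last lemma, fix a metric space $(X,d)$ and a tolerance $t$. A **scheme** is a set of triples $(F,c,y)$, called **positions**, where $F$ is a finite sequence in $X$ and $c,y\in X$ satisfy $d(c,y)\le t$. Call $c$ the **anchor**. Some position must have $F$ empty, and each position $(F,c,y)$ must satisfy three conditions.

- **S1.** Appending some answer to $F$, with $c$ and $y$ unchanged, gives a position.
- **S2.** For each $q\ne c$, there is a position $(F,c,y')$ with $d(q,y')>t$.
- **S3.** There is a position $(F,c',y')$ with $c'\ne c$.

**Proposition 11 (construction lemma)** *Given a scheme at tolerance $t$ and an ordinal $\alpha\ge1$, there are a problem at tolerance $t$, an assignment of anchors to its nodes, and a method $M$ that always answers, such that:*

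1. *$s=\alpha$, and at each node of rank 0 the anchor is correct in all compatible worlds;*
2. *no Ockham solution has an error bound below $\omega\cdot\alpha$ at the empty node;*
3. *in each world $w$ the anchors are eventually equal to some $c_w$, and $(F,c_w,y_w)$ is a position for all sufficiently long initial segments $F$ of the output sequence of $M$.*

*Every stream of inputs is possible. If $X$ is separable and $\alpha$ is countable, then countably many inputs suffice.*

The inputs are *blank*, *signal*$(q)$ for $q\in X$, and *keep*$(\beta)$ and *shift*$(\beta)$ for $\beta<\alpha$. Each finite input sequence $\tau$ receives a counter $\gamma(\tau)$, a position, and a status, which is either *open* or *closed*. Start with counter $\alpha$, open status, and a position with $F$ empty. At a position $(F,c,y)$, an input acts as follows.

- If the status is open and $q\ne c$, then *signal*$(q)$ applies S2 to $q$ and makes the status closed.
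- If $\beta$ is below the counter, then *keep*$(\beta)$ lowers the counter to $\beta$ and makes the status open.
- If $\beta$ is below the counter, then *shift*$(\beta)$ lowers the counter to $\beta$ and makes the status open. It also applies S3, and then applies S2 with $q=c$. The result is a position $(F,c',y')$ with $c'\ne c$ and $d(c,y')>t$.
- In all other cases the input has no effect.

At the start, and again after each input, apply S1 and let $M$ output the appended answer. Fix all these choices in advance.

Along any stream the counter falls finitely often, and at most one signal takes effect at each counter value. So the counter, the anchor and the third coordinate reach final values $\gamma(w)$, $c_w$ and $y_w$. Let each stream be a world $w$ with true theory $y_w$. Part 3 is immediate.

Two facts hold at each node $\tau$.

> (a) The anchor at $\tau$ is correct in every $w\in[\tau]$ with $\gamma(w)=\gamma(\tau)$.
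>
> (b) If $\tau$ is open, then no other answer is correct in all these worlds.

Fact (a) holds because the anchor changes only when the counter falls. For (b), an answer $q$ other than the anchor is wrong in the world that continues with *signal*$(q)$ and then blanks.

Part 1. I claim that $W_\beta=\{w:\gamma(w)\ge\beta\}$ for all $\beta$. The cases of zero and limit ordinals are immediate, so assume the claim for $\beta$. If $\gamma(w)=\beta$, then (a), applied at a late node of $w$, shows that $w\notin W_{\beta+1}$.

Suppose instead that $\gamma(w)>\beta$, and let $\tau$ be any node of $w$. The inputs *keep*$(\beta)$ and *shift*$(\beta)$ lead from $\tau$ to open nodes with counter $\beta$ and different anchors. By (b), no answer is correct throughout $W_\beta\cap[\tau]$. So $w\in W_{\beta+1}$, which proves the claim.

Hence $s(w)=\gamma(w)$. Continuing with blanks shows that $s(\tau)=\gamma(\tau)$. With (a), this gives part 1.

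Part 2. Let $M'$ be an Ockham solution with error bound $\xi$ at the empty node, and take $b$ from proposition 8. Call a world *quiet* if its stream contains no signals. Every node of a quiet world $w$ is open. So by (b), the only answer that $M'$ may give at such a node is the anchor. Since $M'$ is a solution, it outputs $c_w$ at all late nodes of $w$.

Suppose for reductio that some quiet $w$ has $b(w)<\gamma(w)$, and choose one with $\gamma(w)$ least. Take $\tau$ and $k$ from proposition 8. Extend $\tau$ along $w$ until the anchor is $c_w$ and $M'$ has output $c_w$ more than $k$ times. Let $v$ continue from there with *shift*$(b(w))$ and then blanks. The shift takes effect, because $b(w)<\gamma(w)$.

Then $v$ is quiet, $\gamma(v)=b(w)$, and $c_w$ is wrong in $v$. So $M'$ errs more than $k$ times in $v$, and proposition 8 gives
$$b(v)<b(w)=\gamma(v)<\gamma(w).$$
This contradicts the choice of $w$. Hence the all-blank world has $b(w)\ge\alpha$, and $\xi\ge\omega\cdot\alpha$.

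Finally, suppose that $X$ is separable. At a given position, the open sets $\{x:d(x,y')>t\}$ supplied by S2 cover $X\setminus\{c\}$, so countably many of them do. Index the signals by natural numbers, and let them select the corresponding positions. Fact (b) still holds, and the rest of the proof is unchanged. If $\alpha$ is countable as well, there are only countably many inputs. ⊣
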